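# A Nearest-Point Convergence Proof for an Alternating Direction Method for Structured Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved the convergence of a projection-type alternating direction method for solvable, finite-dimensional structured variational inequalities with a monotone Lipschitz mapping. We give a short, self-contained proof for the same method and the whole of its parameter range. One inequality shows that each step moves strictly closer to every solution. The limit is then identified directly: it is the point nearest to a fixed solution in the closure of the set of iterates. The proof needs no lower bound on the step sizes, no summation, and no preliminary argument that the residuals vanish. It uses Lipschitz continuity only through continuity and a one-sided Lipschitz bound.

**Keywords.** Variational inequalities; Alternating direction method; Global convergence.

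**AMS Subject Classification:** 90C33, 65K15

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be nonempty closed convex sets, and let $f:\mathcal X\to\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be given. We study the problem VI$(F,\mathcal U)$ of finding $u^*\in\mathcal U$ with

$$(v-u^*)^\top F(u^*)\ge 0\qquad\forall v\in\mathcal U,\tag{1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad \mathcal U=\mathcal X\times\mathcal Y.$$

The choices $\mathcal Y=\mathbb R^m$ and $\mathcal Y=\mathbb R^m_+$ give the multiplier forms of variational inequalities with the constraints $Ax=b$ and $Ax\ge b$.

Alternating direction methods, which go back to Gabay and Mercier [1], treat such problems one block at a time. Han [2] and He, Liao and Qian [3] developed versions that use projections and function evaluations in place of subproblems. Liu [4] proposed another such method and proved that it converges when $f$ is monotone and Lipschitz and (1) is solvable [4, Theorem 3.2]. That proof obtains a descent inequality from five blockwise inequalities. It then bounds the step sizes from below, in a lemma whose proof is omitted. Finally it sums the squared residuals and examines a cluster point.

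The descent inequality has a shorter derivation in the framework of He, Liao and Wang [5], and equally through the warped resolvents of Bùi and Combettes [6] and Giselsson [7]. See [8] for an earlier use of directions of this kind and [9] for a recent treatment. The proofs in [6, 7, 9] work in Hilbert space. Even when specialized to the present setting, they retain three further stages: adding up the decreases in distance, comparing the direction with the residual to show that the residuals vanish, and passing to cluster points.

We keep the short derivation of the descent inequality and replace those three stages by one choice of a nearest point. This is an extremal form of a classical principle for continuous maps that strictly decrease a distance, found in Edelstein [10], Diaz and Metcalf [11] and the theory of paracontractions [12]. We claim neither that principle nor the descent inequality as new. Our contribution is the resulting proof of Liu's theorem, which invokes none of these convergence results.

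Section 2 fixes the notation and assumptions, and Section 3 contains the proof. Section 4 shows by an example that the step-size bound can fail under the hypotheses we use. Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, and $\|A\|$ is the operator norm. Write $P_{\mathcal K}$ for the projection onto a nonempty closed convex set $\mathcal K$. We use its two textbook properties: it is nonexpansive, and

$$(z-P_{\mathcal K}[z])^\top(P_{\mathcal K}[z]-v)\ge0\qquad\text{for all } z \text{ and all } v\in\mathcal K.\tag{2}$$

Projection onto $\mathcal U=\mathcal X\times\mathcal Y$ acts blockwise.

**Assumptions.**

- The solution set $\mathcal U^*$ of (1) is nonempty.
- The mapping $f$ is continuous on $\mathcal X$, and for some $L>0$,
$$0\le(x-x')^\top(f(x)-f(x'))\le L\|x-x'\|^2\qquad\forall x,x'\in\mathcal X.\tag{3}$$
- The parameters satisfy $0<\gamma<2$ and $0<\beta<2/(2L+\|A\|)$. Thus $\tau:=1-\beta(L+\|A\|/2)>0$.

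By the Cauchy–Schwarz inequality, every monotone $L$-Lipschitz mapping satisfies (3). These assumptions therefore include those of [4], where $1<\gamma<2$. The mapping $F$ is monotone on $\mathcal U$, because the terms containing $A$ cancel in $(u-u')^\top(F(u)-F(u'))$.

For $u=(x,y)\in\mathcal U$, define $\tilde u=(\tilde x,\tilde y)\in\mathcal U$ by

$$\tilde x=P_{\mathcal X}[x-\beta(f(x)-A^\top y)],\qquad \tilde y=P_{\mathcal Y}[y-\beta(A\tilde x-b)].\tag{4}$$

The residual and the direction of [4] are

$$r(u)=\begin{pmatrix}r_1\\r_2\end{pmatrix}=u-\tilde u,\qquad d(u)=\begin{pmatrix}r_1+\beta A^\top r_2-\beta(f(x)-f(\tilde x))\\r_2\end{pmatrix}.\tag{5}$$

Both are continuous on $\mathcal U$. We write $r$ and $d$ when the argument is clear.

## 3 Main results

**Lemma 3.1.** *Let $u\in\mathcal U$. If $r(u)=0$, then $u\in\mathcal U^*$. Moreover,*

$$(u-u^*)^\top d(u)\ge\tau\|r(u)\|^2\qquad\forall u^*\in\mathcal U^*.\tag{6}$$

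**Proof.** By (5), the two vectors projected in (4) are the two blocks of $\tilde u+d-\beta F(\tilde u)$. Hence (2) gives

$$(\tilde u-v)^\top d\ge\beta(\tilde u-v)^\top F(\tilde u)\qquad\forall v\in\mathcal U.\tag{7}$$

If $r=0$, then $\tilde u=u$ and $d=0$, so (7) says that $u$ solves (1).

For $v=u^*$, monotonicity and (1) show that the right side of (7) is at least $\beta(\tilde u-u^*)^\top F(u^*)\ge0$. Since $u=\tilde u+r$, it follows that

$$(u-u^*)^\top d\ \ge\ r^\top d\ =\ \|r\|^2-\beta r_1^\top(f(x)-f(\tilde x))+\beta r_2^\top Ar_1\ \ge\ \tau\|r\|^2,$$

where the last step uses (3) and $\|r_1\|\|r_2\|\le\|r\|^2/2$. ∎

In particular, $d(u)\ne0$ whenever $r(u)\ne0$. On the set $\mathcal D=\{u\in\mathcal U: r(u)\ne0\}$ we may therefore define the continuous maps

$$\rho(u)=\frac{\tau\|r(u)\|^2}{\|d(u)\|^2}>0,\qquad T(u)=P_{\mathcal U}[u-\gamma\rho(u)d(u)].$$

**Algorithm 3.1** (Liu [4]).

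*Step 0.* Take any $u^0\in\mathcal U$ and put $k=0$.

*Step 1.* Stop if $r(u^k)=0$.

*Step 2.* Put $u^{k+1}=T(u^k)$, increase $k$ by one, and return to Step 1.

**Theorem 3.1.** *Under the assumptions of Section 2, Algorithm 3.1 either stops at a solution of VI$(F,\mathcal U)$ or generates an infinite sequence that converges to a solution.*

**Proof.** For $u\in\mathcal D$ and $u^*\in\mathcal U^*$, nonexpansiveness of $P_{\mathcal U}$, inequality (6) and the identity $\rho\|d\|^2=\tau\|r\|^2$ give

$$\|T(u)-u^*\|^2\le\|u-u^*-\gamma\rho d\|^2\le\|u-u^*\|^2-\gamma(2-\gamma)\tau\rho\|r\|^2<\|u-u^*\|^2.\tag{8}$$

If the algorithm stops, Lemma 3.1 applies. Otherwise, let $\mathcal C\subset\mathcal U$ be the closure of $\{u^0,u^1,\dots\}$, fix $u^*\in\mathcal U^*$, and **choose a point $\bar u\in\mathcal C$ nearest to $u^*$**. Such a point exists because $\mathcal C$ is a nonempty closed subset of $\mathbb R^{n+m}$.

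Suppose that $r(\bar u)\ne0$. Then $T$ is continuous at $\bar u$, and it sends iterates to iterates, so $T(\bar u)\in\mathcal C$. By (8), this point is nearer to $u^*$ than $\bar u$ is, a contradiction.

Thus $r(\bar u)=0$, and $\bar u$ is a solution. By (8) with $\bar u$ in place of $u^*$, the numbers $\|u^k-\bar u\|$ decrease. Their infimum is $0$ because $\bar u\in\mathcal C$. Hence $u^k\to\bar u$. ∎

**Remark 3.1.** Theorem 3.1 contains [4, Theorem 3.2], and (8) is the estimate of [4, Theorem 3.1]. The algorithm in [4] is stated with the practical stopping test $\|r(u^k)\|<\varepsilon$, and its convergence theorem concerns the untruncated sequence. For each $\varepsilon>0$ this test is met after finitely many steps, since either Algorithm 3.1 stops or $r(u^k)\to r(\bar u)=0$.

## 4 An example with vanishing step sizes

The proof in [4] rests on the bound $\inf_k\rho(u^k)>0$. The following example shows that our proof does not contain this bound in another form: under the assumptions of Section 2, it can be false. The example plays no part in the proof of Theorem 3.1.

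Take

$$\mathcal X=\mathbb R\times\{0\},\qquad \mathcal Y=\mathbb R,\qquad A=0,\qquad b=0,\qquad f(s,0)=(s,\sqrt{|s|}).$$

The mapping $f$ is continuous and satisfies (3) with $L=1$, but it is not Lipschitz. The solutions are the points with $x=0$. Choose $\beta=3/4$ and $\gamma=4/3$, so that $\tau=1/4$.

At $u=(s,0,0)$ with $s>0$, direct substitution gives

$$r=\Big(\frac{3s}4,\,0,\,0\Big),\qquad d=\Big(\frac{3s}{16},\,-\frac{3\sqrt s}8,\,0\Big),\qquad \rho=\frac{4s}{s+4},\qquad T(u)=\Big(\frac{4s}{s+4},\,0,\,0\Big).$$

Starting from $u^0=(4,0,0)$, we obtain

$$u^k=\Big(\frac4{k+1},\,0,\,0\Big),\qquad \rho(u^k)=\frac4{k+2}.$$

The iterates converge to a solution, while the step sizes tend to zero and $\|d(u^k)\|/\|r(u^k)\|$ is unbounded.

## 5 Conclusions

The convergence of Liu's method follows from one descent inequality and one choice of a nearest point. Besides solvability and the stated parameter range, it suffices that $f$ be continuous, monotone and one-sided Lipschitz. The argument uses finite dimension and fixed parameters, both of which are part of Liu's theorem. Infinite-dimensional spaces and varying parameters, as in [6, 7, 9], are outside its scope.
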